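\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title[A cubic barrier for sparse stepsizes]
{A cubic barrier for randomized Kaczmarz with sparse stationary linear stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Kaczmarz method with adaptive stepsizes (RKAS) solves inconsistent linear systems without the auxiliary sequence of the extended Kaczmarz method, but its rate involves the fourth power of the condition number $\kappa$ instead of the second. We show that the best exponent for sparse stationary linear stepsizes is three. For every $\varepsilon\in(0,1)$ we construct sparse $2n\times n$ matrices on which the mean-square convergence factor is at least $1-O(s/(n\kappa^{3-\varepsilon}))$ whenever the stepsize is a linear function of the iterate, $s$ entries of the right-hand side and $\ell$ auxiliary scalars, with $s(\ell+1)$ at most a small multiple of $n$. The row and the coefficients are drawn i.i.d. from any finitely supported law depending on the matrix, and the auxiliary scalars may be arbitrary functions of the data and of past draws. Conversely, after preprocessing, a stepsize that reads one column attains the exponent three on every matrix, at the cost of a factor equal to the rank. On rank-deficient matrices the barrier extends to stationary linear methods with arbitrary sparse updates, bounded coefficients and no auxiliary variables.
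\end{abstract}

\maketitle

\section{Introduction}

Consider a linear system
\begin{equation}\label{prob}
Ax=b,\qquad A\in\R^{m\times n},\ b\in\R^m,
\end{equation}
which may be inconsistent and rank-deficient, and whose minimum norm least-squares solution $A^\dagger b$ is wanted. The \emph{Kaczmarz} method changes the iterate by a multiple of one row at a time, so its steps are very cheap when $A$ is sparse. Strohmer and Vershynin \cite{SV} proved that on consistent systems the \emph{randomized Kaczmarz} (RK) method contracts the mean-square error at each step by the factor
\begin{equation}\label{rate2}
1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}.
\end{equation}
On inconsistent systems it only reaches a neighborhood of the solution \cite{Nee}.

Several remedies are known. Tail averaging \cite{EGW} and decreasing stepsizes \cite{Whi} give a mean-square error $O(1/k)$. The \emph{randomized extended Kaczmarz} (REK) method \cite{ZF,Du} and its Gauss--Seidel counterpart \cite{MNR,Du} restore the factor \eqref{rate2}. The recent variance-reduced method of Xie, Qi and Han \cite{XQH} does so up to a constant depending on the row norms, and it can be accelerated. These linearly convergent methods all carry auxiliary vectors of length $m$ or $n$. \emph{Randomized coordinate descent} (RCD) \cite{LL} needs nothing beyond the residual, but in general it finds $A^\dagger b$ only when $A$ has full column rank.

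Zeng, Han, Su and Xie \cite{ZHSX} showed that the auxiliary sequence can be dropped. Their \emph{RK with adaptive stepsizes} (RKAS) minimizes the residual along the sampled row, and converges for every system with a factor at most
\begin{equation}\label{rate4}
1-\frac{\sigma_{\min}^4(A)}{\|A\|_2^2\|A\|_F^2}.
\end{equation}
Its stepsize reads only the residuals of the rows that overlap the sampled one, which suits sparse problems. The price is that the condition number $\kappa=\|A\|_2/\sigma_{\min}(A)$ enters with exponent four instead of two. It is noted in \cite{ZHSX} that \eqref{rate4} is exact when $\kappa=1$, but this case cannot distinguish the exponents. Can a better sparse stepsize recover the rate of REK, or is the auxiliary sequence necessary?

In this paper, we answer this question for \emph{stationary linear} rules. In such a rule the row and the coefficients of the stepsize are drawn i.i.d., and the stepsize is linear in the iterate, in $s$ entries of $b$, and in $\ell$ auxiliary scalars. The class contains RK, RKAS and REK. Our results are as follows.
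\begin{itemize}
\item The exponent four can be lowered to three on every matrix, by a stepsize that reads the residual on the support of one column. This uses precomputed coefficients and loses a factor $\rank(A)$ (Theorem \ref{thm-upper}).
\item It cannot be lowered further. On certain $2n\times n$ matrices with boundedly many nonzeros in each row and column, every rule with $s(\ell+1)\le c_0n$ has a factor at least $1-Cs/(n\kappa^{3-\varepsilon})$ (Theorem \ref{thm-lower}). This is the main result. It allows any preprocessing of $A$, any sampling probabilities and coefficients of any size. The auxiliary scalars may even be computed from the exact solution.
\item Moving along directions other than rows does not help on rank-deficient systems, provided that the updates are sparse, have bounded coefficients and use no auxiliary variables (Theorem \ref{thm-general}).
\end{itemize}

The lower bounds that we know of address other resources. Epperly, Goldshlager and Webber \cite{EGW} bound the error in terms of the number of entries of $b$ revealed so far, which gives no information once all of $b$ has been seen. The $\Omega(\kappa\log(1/\epsilon))$ bound of Derezi\'nski, Epperly and Meyer (see \cite{Sha}) counts matrix--vector products. Sharan, Sidford and Valiant \cite{SSV} trade bits of memory against fresh Gaussian samples. None of these separates RKAS from REK. The closest in method is the work of Arjevani, Shalev-Shwartz and Shamir \cite{ASS}, from which we take the idea of restricting to stationary linear iterations and bounding the rate by a product of eigenvalues. We also use the $\ell_1$ estimate for expanders of Berinde et al.\ \cite{BGIKS}. The main new step is to show that, on an expander, mean-square convergence itself limits the size of sparse coefficients.

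Section 2 defines the class of rules and collects the facts about expanders. Section 3 proves the upper and lower bounds for row-action methods. Section 4 treats general sparse updates, and Section 5 lists what is left open.

\section{Preliminaries}

\subsection{Notations}
We write $[m]=\{1,\ldots,m\}$ and $a_i=A_{i,:}^\top$, and $\mathbf 1_j$ is the $j$-th coordinate vector. The number of nonzero entries of $w$ is $\|w\|_0$, and $w_J$ is the restriction of $w$ to an index set $J$. Singular values $\sigma_j$ are listed in decreasing order and are zero beyond the rank. The least nonzero one is $\sigma_{\min}$, and their sum is $\|\cdot\|_*$. We put
$$
H=A^\top A,\qquad r^k=Ax^k-b,\qquad e^k=x^k-A^\dagger b,
$$
so that $A^\top r^k=He^k$. We use the classical inequalities
$$
\sigma_{i+j+1}(X+Y)\le\sigma_{i+1}(X)+\sigma_{j+1}(Y),\qquad
\sigma_{i+j+1}(XY)\le\sigma_{i+1}(X)\sigma_{j+1}(Y),
$$
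and Weyl's theorem that the product of any $k$ eigenvalues of a square matrix $X$ has modulus at most $\sigma_1(X)\cdots\sigma_k(X)$; see \cite[Section 3.3]{HJ}.

\subsection{Stationary linear rules}

\begin{definition}\label{def-rule}
Let $s\ge1$ and $\ell\ge0$ be integers. A \emph{rule of type $(s,\ell)$} for $A$ consists of a finite set $\Omega$ with probabilities $\pi_\omega>0$ and, for each $\omega\in\Omega$, of
$$
i_\omega\in[m],\qquad p_\omega\in\R^n,\qquad y_\omega\in\R^\ell,\qquad c_\omega\in\R^m\ \text{ with }\ \|c_\omega\|_0\le s.
$$
These data may depend on $A$ but not on $b$. The rule draws $\omega_0,\omega_1,\ldots$ independently from $\pi$ and, starting at $x^0=0$, sets
$$
x^{k+1}=x^k-\alpha_ka_{i_{\omega_k}},\qquad
\alpha_k=\langle p_{\omega_k},x^k\rangle-\langle c_{\omega_k},b\rangle+\langle y_{\omega_k},z^k\rangle .
$$
The auxiliary vector $z^k\in\R^\ell$, which is part of the rule, is an arbitrary function of $k$, $A$, $b$ and $\omega_0,\ldots,\omega_{k-1}$.
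\end{definition}

The \emph{convergence factor} of a method on $A$ is
$$
\rho=\sup_{b\in\R^m}\ \limsup_{k\to\infty}\left(\E\|x^k-A^\dagger b\|_2^2\right)^{1/k}.
$$

RKAS samples row $i$ with probability $\|a_i\|_2^2/\|A\|_F^2$ and takes
$$
\alpha_k=\frac{\langle Aa_i,r^k\rangle}{\|Aa_i\|_2^2}.
$$
It has type $(s,0)$ with $s=\max_i\|Aa_i\|_0$. The residual does not count as auxiliary, since it is determined by $x^k$ and $b$. REK samples a row $i$ and a column $j$ and takes
$$
z^{k+1}=z^k-\frac{\langle A_{:,j},z^k\rangle}{\|A_{:,j}\|_2^2}A_{:,j},\qquad
\alpha_k=\frac{\langle a_i,x^k\rangle-b_i+z_i^{k+1}}{\|a_i\|_2^2},
$$
with $z^0=b$. It has type $(1,m)$. The factor $\rho$ is at most \eqref{rate4} for RKAS \cite[Corollary 3.2]{ZHSX}, and at most \eqref{rate2} for REK \cite[Theorem 2]{Du}.

\subsection{Expander matrices}
Throughout, we fix $\varepsilon\in(0,1)$ and set
$$
q=\lceil18/\varepsilon\rceil,\qquad \eta=\frac1{1280q^2},\qquad \mu=\tfrac12\,4^{-2/\eta}.
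$$
We regard a nonnegative integer matrix $G$ as a bipartite multigraph between its rows and its columns, and write $\Gamma(\cdot)$ for the set of neighbors. The next lemma is the usual probabilistic construction, with the parameters that we need.

\begin{lemma}\label{lem-G}
There is an integer $d\ge\max\{2/\eta,40/\mu\}$, depending only on $\varepsilon$, such that for all large integers $f$ there is a matrix $G=G_1+\cdots+G_d\in\R^{f\times qf}$ with the following properties. Each $G_l$ is a zero-one matrix with column sums $1$ and row sums $q$, and
\begin{enumerate}
\item[(a)] $|\Gamma(J)|\ge(1-\eta)d|J|$ and $|\Gamma(\mathcal U)|\ge(1-\eta)qd|\mathcal U|$ for all sets $J$ of columns and $\mathcal U$ of rows of size at most $\mu f/d$;
\item[(b)] $\Gamma(J)\cap\mathcal U\ne\emptyset$ whenever $|J|\ge8qf/d$ and $|\mathcal U|\ge f/(4q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each row $q$ slots, and obtain the $G_l$ from independent uniform bijections between the $qf$ columns and the $qf$ slots.

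Fix a set of $k\le\mu f/d$ columns or rows, and put $\theta=2dk/f\le2\mu$. Expose its $L\in\{dk,qdk\}$ edges one by one. Each edge has at least $qf/2$ equally likely positions, of which at most $qdk$ lead to a neighbor already found. So it repeats a neighbor with conditional probability at most $\theta$. More than $\eta L$ repeats occur with probability at most
$$
(2\theta^\eta)^L\le\left(\tfrac12\theta^{\eta/2}\right)^{dk}\le(2^{-d}\theta)^k.
$$
There are at most $\binom{qf}k\le(6qd/\theta)^k$ sets of each kind. Hence (a) fails with probability at most $2\sum_{k\ge1}(6qd2^{-d})^k$, which is less than $1/2$ for large $d$.

For (b), let $k=\lceil8qf/d\rceil$. A given set of $k$ columns has no edge to a given $\mathcal U$ with probability at most $(1-1/(4q))^{dk}\le\exp(-2f)$. If $d$ is large, then for all large $f$ we have $\binom{qf}k\le d^{9qf/d}\le2^f$. So (b) fails with probability at most $4^f\exp(-2f)<1/2$.
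\end{proof}

The following estimate is the argument of \cite{BGIKS}, restricted to a set of rows.

\begin{lemma}\label{lem-l1}
Let $K$ be a nonnegative integer matrix with column sums $D$. Suppose that any $k\le k_0$ columns have at least $(1-\theta)Dk$ neighbors. Then, for $\|w\|_0\le k_0$ and every set $\mathcal U$ of rows,
$$
\|(Kw)_{\mathcal U}\|_1\ge\sum_j\Big(\sum_{u\in\mathcal U}K_{uj}-2\theta D\Big)|w_j|.
$$
\end{lemma}

\begin{proof}
List the edges at the support of $w$ column by column, in decreasing order of $|w_j|$, and give an edge at column $j$ the weight $|w_j|$. Call an edge repeated if its row occurs earlier in the list. For each $k$, the first $k$ columns have at most $\theta Dk$ repeated edges. By summation by parts, the repeated edges have total weight at most $\theta D\|w\|_1$. Finally, $|(Kw)_u|$ is at least the weight of all edges at $u$ minus twice the weight of the repeated ones. Sum over $u\in\mathcal U$.
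\end{proof}

From now on $G$ is given by Lemma \ref{lem-G}, and
$$
D=qd^3,\qquad k_0=\mu f/D.
$$
By repeated use of (a), Lemma \ref{lem-l1} applies with this $k_0$ to $GG^\top G$, with column sums $D$ and $\theta=3\eta$. It also applies to $G^\top G$, with column sums $qd^2$ and $\theta=2\eta$.

\section{Sparse stepsizes for RK}

We begin with a rule that improves the exponent in \eqref{rate4}. Let $A\neq0$ have the compact singular value decomposition $U\Sigma V^\top$, and let $P=UV^\top$ be its polar factor. Then $A^\top P=H^{1/2}$ and $\|P\|_F^2=\rank(A)$. Algorithm \ref{alg} has type $(s,0)$ with $s=\max_j\|A_{:,j}\|_0$.

\begin{algorithm}[htbp]
\caption{RK with one-column stepsizes\label{alg}}
\begin{algorithmic}
\Require $A$, $b$, $\|A\|_2$, the polar factor $P$, and $x^0=0$. For $k=0,1,\ldots$ do:
\begin{enumerate}
\item[1:] Draw $i$ with probability $\|a_i\|_2^2/\|A\|_F^2$ and, independently, $j$ with probability $\|P_{:,j}\|_2^2/\rank(A)$.
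\item[2:] Put
$$
\alpha_k=\frac{P_{ij}\,\langle A_{:,j},r^k\rangle}{\|A\|_2\,\|a_i\|_2^2\,\|P_{:,j}\|_2^2}.
$$
\item[3:] Put $x^{k+1}=x^k-\alpha_ka_i$.
\end{enumerate}
\Ensure The last iterate.
\end{algorithmic}
\end{algorithm}

\subsection{A geometric interpretation}
This subsection is only motivation. A convergent rule without auxiliary variables must stand still at $A^\dagger b$, so its stepsize has the form $\langle Aw,r^k\rangle=\langle w,He^k\rangle$. Suppose that $\|A\|_2=1$ and that the error points along a singular vector with a small singular value $\sigma$. The gradient $He^k$ shows this error reduced by $\sigma^2$. The rows have components at most $\sigma$ in its direction, which costs a third factor. RKAS takes $w=a_i$ and so pays a fourth. Algorithm \ref{alg} avoids the fourth factor, because its $w$ is on average a multiple of a row of $P$.

To gain more, $w$ would have to be long. But each random step disturbs the directions with large singular values, and a long $w$ overreacts to these disturbances unless it is almost orthogonal to them. We will use an expander to deny this possibility to sparse vectors.

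\subsection{Convergence analysis}

\begin{theorem}\label{thm-upper}
For every system \eqref{prob} with $A\ne0$, the iterates of Algorithm \ref{alg} satisfy
$$
\E\|x^k-A^\dagger b\|_2^2\le\left(1-\frac{\sigma_{\min}^3(A)}{\rank(A)\|A\|_2\|A\|_F^2}\right)^k\|A^\dagger b\|_2^2.
$$
\end{theorem}

\begin{proof}
Put $\beta=(\rank(A)\|A\|_2\|A\|_F^2)^{-1}$ and $g=He^k$. The matrices $A$ and $P$ have the same zero rows and columns, which we omit from the sums. Conditionally on $x^k$,
\begin{align*}
\E[\alpha_ka_i]&=\beta\sum_{i,j}a_iP_{ij}g_j=\beta H^{3/2}e^k,\\
\E[\alpha_k^2\|a_i\|_2^2]&=\frac\beta{\|A\|_2}\sum_{i,j}\frac{P_{ij}^2g_j^2}{\|P_{:,j}\|_2^2}
=\frac{\beta\|He^k\|_2^2}{\|A\|_2}\le\beta\langle e^k,H^{3/2}e^k\rangle.
\end{align*}
Hence $\E[\|e^{k+1}\|_2^2\mid x^k]\le\|e^k\|_2^2-\beta\langle e^k,H^{3/2}e^k\rangle$. Since $e^k\in\Range(A^\top)$, the inner product is at least $\sigma_{\min}^3(A)\|e^k\|_2^2$.
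\end{proof}

\begin{remark}
This factor is smaller than \eqref{rate4} when $\kappa>\rank(A)$. Computing $P$ is expensive, so Theorem \ref{thm-upper} shows what the class can achieve and is not meant as a practical solver.
\end{remark}

\subsection{The lower bound}

\begin{theorem}\label{thm-lower}
For every $\varepsilon\in(0,1)$ there are $c_0,C>0$ with the following property. For infinitely many $n$ and every $\kappa\ge C$, there is a matrix $A\in\R^{2n\times n}$ of full column rank, with condition number $\kappa$ and at most $C$ nonzero entries in each row and column, on which every rule of type $(s,\ell)$ with $s(\ell+1)\le c_0n$ satisfies
$$
\rho\ge1-\frac{Cs}{n\,\kappa^{3-\varepsilon}}.
$$
\end{theorem}

We take $n=qf$ with $f$ large, and
\begin{equation}\label{hard}
A=\begin{pmatrix}B+tI\\ B-tI\end{pmatrix},\qquad B=G_1^\top G,\qquad 0<t\le\eta/3.
\end{equation}
The matrix $B$ has nonnegative integer entries, a positive diagonal, and all row and column sums equal to $qd$. So $\|B\|_2=qd$, and the rows and columns of $A$ have at most $2qd$ nonzero entries. Since $G_1G_1^\top=qI$,
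$$
H=2(B^\top B+t^2I)=2(qG^\top G+t^2I).
$$
It follows that
\begin{equation}\label{spectrum}
\|A\|_2^2=2(q^2d^2+t^2),\qquad \sigma_{f+1}(A)=\cdots=\sigma_n(A)=\sqrt2\,t.
\end{equation}
In particular $\kappa^2=1+q^2d^2/t^2$ takes every sufficiently large value.

The proof needs three lemmas. The first turns a convergence rate into a statement about singular values, and is not specific to \eqref{hard}.

\begin{lemma}\label{lem-reduce}
Let $A$ have full column rank and no zero row, and let $LA=I$. Suppose that a rule of type $(s,\ell)$ has $\rho<1-\gamma$ for some $\gamma>0$. Then there are a nonnegative diagonal matrix $\Lambda$, a matrix $W$ whose columns are multiples of vectors $Lc_\omega$, and a matrix $R$ such that
$$
\rank(R-\Lambda AHW)\le\ell,\qquad \|R\|_*\le2,\qquad \prod_{j=1}^n\sigma_j(R)\ge(\gamma/2)^n.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: a space of histories.} A history is a tuple $h=(b,\omega_0,\ldots,\omega_{k-1})$, where $k\ge0$ and $b$ is a coordinate vector of $\R^m$. Give it the weight $(1-\gamma)^{-k}\pi_{\omega_0}\cdots\pi_{\omega_{k-1}}$. Let $\mathcal H$ be the Hilbert space of real functions of histories that are square summable with these weights. For a function $\varphi$, let $\varphi^\omega(h)$ be its value at the history $h$ extended by $\omega$. By the choice of the weights,
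\begin{equation}\label{shift}
\sum_\omega\pi_\omega\|\varphi^\omega\|_{\mathcal H}^2\le(1-\gamma)\|\varphi\|_{\mathcal H}^2 .
\end{equation}
We regard $b$, $x=x^k$, $z=z^k$, $e=e^k$, $g=He$ and
$$
\alpha_\omega=\langle p_\omega,x\rangle-\langle c_\omega,b\rangle+\langle y_\omega,z\rangle
$$
as functions of the history. The coordinates of $e$ and $g$ lie in $\mathcal H$ because $\rho<1-\gamma$. Since $e^\omega=e-\alpha_\omega a_{i_\omega}$ and $a_{i_\omega}\ne0$, \eqref{shift} shows that $\alpha_\omega\in\mathcal H$ as well.

\emph{Step 2: the auxiliary vector contributes at most $\ell$ dimensions.} Let
$$
\mathcal V=\{(\xi,y)\in\R^m\times\R^\ell:\ \langle\xi,b\rangle+\langle y,z\rangle\in\mathcal H\}.
$$
The histories with a given $b$ have infinite total weight, so $(\xi,0)\in\mathcal V$ forces $\xi=0$. Thus the subspace $\mathcal V$ has dimension at most $\ell$. Put $\xi_\omega=AH^{-1}p_\omega-c_\omega$. As $x=e+H^{-1}A^\top b$,
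$$
\alpha_\omega=\langle p_\omega,e\rangle+\langle\xi_\omega,b\rangle+\langle y_\omega,z\rangle,
$$
and therefore $(\xi_\omega,y_\omega)\in\mathcal V$. Also $H^{-1}p_\omega=Lc_\omega+L\xi_\omega$, which gives
\begin{equation}\label{split}
\alpha_\omega=\langle Lc_\omega,g\rangle+\zeta_\omega,\qquad
\zeta_\omega=\langle L\xi_\omega,g\rangle+\langle\xi_\omega,b\rangle+\langle y_\omega,z\rangle.
\end{equation}
Since $\zeta_\omega$ is linear in $(\xi_\omega,y_\omega)$, these functions span a subspace of $\mathcal H$ of dimension at most $\ell$.

\emph{Step 3: a matrix inequality.} Let $X$ be the Gram matrix of the coordinates of $g$ in $\mathcal H$. It is positive definite, because the values $g=-A^\top b$ at $k=0$ span $\R^n$. Thus $\Phi v=\langle X^{-1/2}v,g\rangle$ defines an isometry $\Phi:\R^n\to\mathcal H$, and
$$
(\Phi v)^\omega=\Phi v-\langle v,X^{-1/2}Ha_{i_\omega}\rangle\,\alpha_\omega .
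$$
Let $\nu_\omega=\|\alpha_\omega\|_{\mathcal H}$. Define matrices $U$, $V$ and $W$, with one column for each $\omega$ such that $\nu_\omega>0$, by
$$
U_{:,\omega}=\frac{\sqrt{\pi_\omega}}{\nu_\omega}\,\Phi^*\alpha_\omega,\qquad
V_{:,\omega}=\sqrt{\pi_\omega}\,\nu_\omega X^{-1/2}Ha_{i_\omega},\qquad
W_{:,\omega}=\frac{\sqrt{\pi_\omega}}{\nu_\omega}\,Lc_\omega .
$$
Expanding the squares in \eqref{shift} with $\varphi=\Phi v$ gives
\begin{equation}\label{lyap}
UV^\top+VU^\top\succeq\gamma I+VV^\top .
\end{equation}
We have $\|U\|_F\le1$, and the trace of \eqref{lyap} gives $\|V\|_F^2\le2\|U\|_F\|V\|_F$. Hence $\|V^\top U\|_*\le\|V\|_F\|U\|_F\le2$. By \eqref{lyap}, all $n$ eigenvalues of $UV^\top$ have real part at least $\gamma/2$. They are also eigenvalues of $V^\top U$, with the same multiplicities. Weyl's theorem yields $\prod_{j\le n}\sigma_j(V^\top U)\ge(\gamma/2)^n$.

Finally, set
$$
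\Lambda_{ii}^2=\sum_{\omega:\,i_\omega=i}\pi_\omega\nu_\omega^2,\qquad R=\Lambda AHX^{-1/2}U.
$$
Then $R^\top R=U^\top VV^\top U$, so $R$ has the same singular values as $V^\top U$. By \eqref{split}, $\Phi^*\alpha_\omega=X^{1/2}Lc_\omega+\Phi^*\zeta_\omega$. Hence $X^{-1/2}U-W$ has rank at most $\ell$, and so does $R-\Lambda AHW$.
\end{proof}

The second lemma converts the bound on $\|R\|_*$ into a bound on individual rows.

\begin{lemma}\label{lem-rows}
Suppose that each column of $Q$ has at most $\tau$ nonzero entries, that $\rank(Q-R)\le\ell$ and $\|R\|_*\le2$, and that $2\ell\tau\le f$. Then fewer than $f$ rows of $Q$ have Euclidean norm greater than $4\sqrt\tau/f$.
\end{lemma}

\begin{proof}
Suppose that $f$ rows have norm at least $\theta>0$. Form $Q'$ by keeping these rows and shrinking each to norm $\theta$. By the Cauchy--Schwarz inequality in each column,
$$
\|Q'^\top v\|_2^2\le\tau\sum_{i,j}(Q'_{ij})^2v_i^2=\tau\theta^2\|v\|_2^2 .
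$$
Moreover $\sigma_{j+\ell}(Q')\le\sigma_{j+\ell}(Q)\le\sigma_j(R)$. Therefore
$$
f\theta^2=\sum_j\sigma_j^2(Q')\le\ell\tau\theta^2+2\sqrt\tau\,\theta,
$$
which gives $\theta\le4\sqrt\tau/f$.
\end{proof}

The third lemma says that any $f$ rows of $AH$ detect all sparse vectors, apart from a small set of coordinates.

\begin{lemma}\label{lem-detect}
Let $A$ be given by \eqref{hard} and let $M=AH$. Each column of $M$ has at most $2qD$ nonzero entries. For every set $\mathcal I$ of $f$ rows there is a set $E\subset[n]$ with $|E|\le f$ such that
$$
\|(Mw)_{\mathcal I}\|_1\ge\|w_{[n]\setminus E}\|_1\qquad\text{whenever }\|w\|_0\le k_0 .
$$
\end{lemma}

\begin{proof}
Let $K=GG^\top G$. Say that the rows $j$ and $n+j$ have class $u$ if $(G_1)_{uj}=1$. Each class has $2q$ rows. Entrywise,
$$
(1-t)B\le B\pm tI\le(1+t)B,\qquad 2qG^\top G\le H\le(1+t^2)\,2qG^\top G .
$$
Since $BG^\top G=G_1^\top K$ and $(1+t)(1+t^2)\le1+3t\le1+\eta$, every row $i$ of class $u$ satisfies
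\begin{equation}\label{close}
|M_{ij}-2qK_{uj}|\le2q\eta K_{uj}\qquad(j\in[n]).
\end{equation}
This proves the first claim.

Start with $E=\emptyset$ and with the set $\mathcal U$ of classes that occur in $\mathcal I$, so that $|\mathcal U|\ge f/(2q)$. As long as some $j\notin E$ has $\sum_{u\in\mathcal U}K_{uj}<8\eta D$, add $j$ to $E$ and delete from $\mathcal U$ all $u$ with $K_{uj}>0$. Each step deletes fewer than $8\eta D$ classes.

Suppose that this process runs for $k=\lceil32f/d^3\rceil$ steps. For large $f$ we have $k\le40f/d^3$. So at most $320\eta qf=f/(4q)$ classes have been deleted, and $|\mathcal U|\ge f/(4q)$. Both $E$ and $\Gamma(E)$ have size at most $40f/d^2\le\mu f/d$, so Lemma \ref{lem-G}(a) gives
$$
|\Gamma(\Gamma(E))|\ge\tfrac14qd^2k\ge8qf/d.
$$
By Lemma \ref{lem-G}(b), $K_{uj}>0$ for some $u\in\mathcal U$ and $j\in E$, contrary to the deletions. The process thus stops with $|E|<k\le f$.

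At that point $K_{uj}=0$ for $u\in\mathcal U$ and $j\in E$, while $\sum_{u\in\mathcal U}K_{uj}\ge8\eta D$ for $j\notin E$. Let $w'$ be $w$ with its entries in $E$ set to zero. Lemma \ref{lem-l1} gives $\|(Kw')_{\mathcal U}\|_1\ge2\eta D\|w'\|_1$. Choose one row of $\mathcal I$ in each class of $\mathcal U$. By \eqref{close}, $Mw$ and $Mw'$ agree on these rows, and
$$
\|(Mw)_{\mathcal I}\|_1\ge2q\left(\|(Kw')_{\mathcal U}\|_1-\eta D\|w'\|_1\right)\ge2q\eta D\|w'\|_1\ge\|w'\|_1 .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $c_0=\mu/(4q^2D)$ and $\tau=2qDs$. The hypothesis $s(\ell+1)\le c_0n$ implies $s\le k_0$ and $2\ell\tau\le f$. We may assume that $\rho<1$. Fix $0<\gamma<1-\rho$ and apply Lemma \ref{lem-reduce} with the left inverse
$$
L=\frac1{2t}\begin{pmatrix}I&-I\end{pmatrix}.
$$
Since $\|Lc_\omega\|_0\le s$, the columns of $W$ have at most $s$ nonzero entries. Those of $Q=\Lambda MW$ have at most $\tau$.

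Let $\lambda$ be the $(2f)$-th largest diagonal entry of $\Lambda$. By Lemma \ref{lem-rows} there is a set $\mathcal I$ of $f$ rows such that $\Lambda_{ii}\ge\lambda$ and $\|Q_{i,:}\|_2\le4\sqrt\tau/f$ for all $i\in\mathcal I$. Let $E$ be given by Lemma \ref{lem-detect}. Every column $w$ of $W$ satisfies
$$
\|w_{[n]\setminus E}\|_2\le\|(Mw)_{\mathcal I}\|_1\le\sqrt\tau\,\|(Mw)_{\mathcal I}\|_2 .
$$
Summing the squares over the columns, we get
$$
\lambda^2\|W_{[n]\setminus E,:}\|_F^2\le\tau\|Q_{\mathcal I,:}\|_F^2\le16\tau^2/f.
$$
As $|E|\le f$, it follows that
$$
\lambda\,\sigma_{2f+1}(W)\le\lambda\,\sigma_{f+1}(W_{[n]\setminus E,:})\le4\tau/f.
$$
By \eqref{spectrum}, $\sigma_{f+1}(M)=(\sqrt2\,t)^3\le3t^3$. Since $\ell\le f$,
$$
\sigma_{6f+1}(R)\le\sigma_{5f+1}(Q)\le\sigma_{2f+1}(\Lambda)\,\sigma_{f+1}(M)\,\sigma_{2f+1}(W)\le\frac{12\tau t^3}f .
$$
The first $6f$ singular values of $R$ have sum at most $2$, so their product is at most $f^{-6f}$. Hence
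$$
(\gamma/2)^n\le\prod_{j=1}^n\sigma_j(R)\le f^{-n}(12\tau t^3)^{n-6f}.
$$
Taking $n$-th roots and using $18/q\le\varepsilon$, we obtain
$$
\gamma\le\frac2f(12\tau t^3)^{1-6/q}\le\frac{48q^2D\,s}{n}\,t^{3-\varepsilon}.
$$
Now $t\le2qd/\kappa$, and we let $\gamma$ tend to $1-\rho$.
\end{proof}

Together, the two theorems determine the best exponent.

\begin{corollary}\label{cor-three}
Suppose that each nonzero matrix is assigned a rule of type $(s,\ell)$, where $s$ and $\ell$ are bounded by a function of the largest number of nonzero entries in a row or column. A guarantee
$$
\rho\le1-c(m,n)\,\kappa^{-\theta},\qquad c(m,n)>0,
$$
valid for all such matrices, is possible for $\theta=3$ and impossible for $\theta<3$.
\end{corollary}

\begin{proof}
Algorithm \ref{alg} has $\rho\le1-n^{-2}\kappa^{-3}$. If $\theta<3$, apply Theorem \ref{thm-lower} with $\varepsilon<\min\{1,3-\theta\}$. Fix $n$ so large that the bounds on $s$ and $\ell$ give $s(\ell+1)\le c_0n$, and let $\kappa\to\infty$.
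\end{proof}

\subsection{The gap between REK and RKAS}
On the matrices \eqref{hard} the lower bound is also sharp in $n$, and RKAS misses it by one power of $\kappa$. By \eqref{spectrum} and $\|a_i\|_2\ge1/2$, the quantities $\|A\|_2$, $\|A\|_F^2/n$ and $t\kappa$ lie between positive constants that depend only on $\varepsilon$.

\begin{proposition}\label{prop-gap}
There are $c_1,C_1>0$, depending only on $\varepsilon$, such that on the matrices \eqref{hard}:
\begin{enumerate}
\item[(i)] REK has $1-\rho\ge c_1/(n\kappa^2)$;
\item[(ii)] a rule without auxiliary variables, which reads only residual entries that RKAS reads for the same row, has $1-\rho\ge c_1/(n\kappa^3)$;
\item[(iii)] RKAS has $c_1/(n\kappa^4)\le1-\rho\le C_1/(n\kappa^4)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) and the first inequality in (iii) follow from \eqref{rate2} and \eqref{rate4}.

For (ii), draw a row $a=B_{j,:}^\top\pm t\mathbf 1_j$ uniformly. With the same sign, put
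$$
w=B_{j,:}^\top\pm\mathbf 1_j,\qquad \alpha_k=\beta\langle Aw,r^k\rangle,\qquad \beta=\tfrac12\|A\|_2^{-4}.
$$
The support of $w$ lies in that of $a$, and $A$ is nonnegative. So the support of $Aw$ lies in that of $Aa$. Let $F=B^\top B+tI$. This matrix commutes with $H$, and $H\preceq2F$. We have
$$
\E[aw^\top]=\frac Fn,\qquad \E[ww^\top]=\frac{B^\top B+I}n\preceq\frac{\|A\|_2^2}nI .
$$
Since $\|a\|_2\le\|A\|_2$,
\begin{align*}
\E[\|e^{k+1}\|_2^2\mid x^k]
&\le\|e^k\|_2^2-\frac{2\beta}n\langle e^k,FHe^k\rangle+\frac{\beta^2\|A\|_2^4}n\|He^k\|_2^2\\
&\le\|e^k\|_2^2-\frac\beta n\langle e^k,FHe^k\rangle
\le\Big(1-\frac{2\beta t^3}n\Big)\|e^k\|_2^2 .
\end{align*}

For RKAS we have $\E e^{k+1}=(I-A^\top\Theta AH)\E e^k$, where $\Theta$ is diagonal and
$$
\Theta_{ii}=\frac{\|a_i\|_2^2}{\|A\|_F^2\|Aa_i\|_2^2}\le\frac1{\|A\|_F^2\|a_i\|_2^2}\le\frac4{\|A\|_F^2}.
$$
The matrix $A^\top\Theta AH$ is similar to $H^{1/2}A^\top\Theta AH^{1/2}\preceq4H^2/\|A\|_F^2$. So it has a real eigenvalue $\lambda\le16t^4/\|A\|_F^2$. Choosing $b$ so that $e^0$ is a corresponding eigenvector, Jensen's inequality gives $\rho\ge(1-\lambda)^2\ge1-2\lambda$.
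\end{proof}

\begin{remark}
The hypothesis $s(\ell+1)\le c_0n$ cannot be relaxed to $s(\ell+1)\le2n+1$, since REK has type $(1,2n)$. At the other extreme, RK applied to $Ax=AA^\dagger b$ is a rule of type $(2n,0)$, and it also achieves \eqref{rate2}. Thus either a long auxiliary vector or dense access to $b$ restores the exponent two.
\end{remark}

\section{General sparse updates}

The matrices \eqref{hard} have full column rank, so RCD solves them with exponent two by moving along coordinates. We now show that no such change of directions works for all systems. Consider any method
\begin{equation}\label{general}
x^{k+1}=x^k-S_k(Ax^k-b),\qquad x^0=0,
\end{equation}
where the $S_k$ are independent copies of a random matrix $S$ that takes finitely many values and has a law depending only on $A$. We call the method \emph{$s$-sparse} if $S$ always has at most $s$ nonzero rows and at most $s$ nonzero columns. On sparse matrices this covers RK, RCD, RKAS, their small-block versions, and Algorithm \ref{alg}.

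\begin{theorem}\label{thm-general}
For every $\varepsilon\in(0,1)$ there are $c_0,C>0$ with the following property. For infinitely many $n$ and every $\kappa\ge C$, there is a matrix $A\in\R^{n\times n}$ of rank $2n/3$, with condition number $\kappa$, with $1\le\|A\|_2\le C$, and with at most $C$ nonzero entries in each row and column, on which every $s$-sparse method \eqref{general} with $1\le s\le c_0n^{1/3}$ satisfies
$$
\rho\ge1-\frac{Cs\,\E\|S\|_*}{n\,\kappa^{3-\varepsilon}}.
$$
The factor $\E\|S\|_*$ can be replaced by $3s^{3/2}$ if $\E\|(I-SA)v\|_2^2\le\|v\|_2^2$ on $\Range(A^\top)$, or if $\E\|(I-AS)v\|_2^2\le\|v\|_2^2$ on $\Range(A)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the matrix.} Let $N=G^\top G+tI$ with $0<t\le1$. For a matrix $T$ of order $qf$, write $T_1=T\otimes I\otimes I$, $T_2=I\otimes T\otimes I$ and $T_3=I\otimes I\otimes T$. Put $n=3(qf)^3$ and take the following analogue of the curl operator:
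$$
A=\begin{pmatrix}0&-N_3&N_2\\ N_3&0&-N_1\\ -N_2&N_1&0\end{pmatrix}=-A^\top .
$$
Diagonalizing $N$ splits $A$ into $3\times3$ blocks, one for each triple $(\lambda_1,\lambda_2,\lambda_3)$ of eigenvalues of $N$. A block has the singular value $0$ once and $(\lambda_1^2+\lambda_2^2+\lambda_3^2)^{1/2}$ twice. Hence
$$
\rank(A)=2n/3,\qquad \|A\|_2=\sqrt3\,(qd^2+t),\qquad \kappa=1+qd^2/t.
$$
A fraction at least $(1-1/q)^3\ge1-3/q$ of the nonzero singular values equal $\sigma_{\min}(A)$.

\emph{Step 2: sparse vectors in the range have short preimages.} Choose $c_0$ so that $3s\le k_0$. We claim that
\begin{equation}\label{preimage}
\|A^\dagger y\|_2\le\sqrt{2s}\,\|y\|_2\qquad\text{if }y\in\Range(A)\text{ and }\|y\|_0\le s .
\end{equation}
The argument is the standard homotopy for a Koszul complex. Write $y=(y_1,y_2,y_3)$, so that $N_1y_1+N_2y_2+N_3y_3=0$. All three blocks are supported on $J\times J\times J$ for some $J\subset[qf]$ with $|J|\le3s$. For $v$ supported on $J$, Lemma \ref{lem-l1} gives
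$$
\|Nv\|_2\ge\|G^\top Gv\|_2\ge\frac{(1-4\eta)qd^2\|v\|_1}{\sqrt{3sqd^2}}\ge\frac{\|v\|_2}{\sqrt s}.
$$
Let $T$ be the pseudoinverse of the matrix obtained from $N$ by zeroing the columns outside $J$. Then $\|T\|_2\le\sqrt s$, we have $TNv=v$ for $v$ supported on $J$, and $\Pi=NT$ is an orthogonal projector. A direct computation gives
$$
A(0,\,T_1y_3,\,-T_1y_2)=(y_1,\,\Pi_1y_2,\,\Pi_1y_3).
$$
Put $y_i'=(I-\Pi_1)y_i$ for $i=2,3$. Since $(I-\Pi_1)N_1y_1=0$, we have $N_2y_2'+N_3y_3'=0$. The second tensor index of $y_2'$ is still confined to $J$. Hence $T_2N_2y_2'=y_2'$, and $y_3'=-N_3^{-1}N_2y_2'$ is fixed by $\Pi_2$. Therefore
$$
A(-T_2y_3',\,0,\,0)=(0,\,y_2',\,y_3').
$$
The sum of the two arguments of $A$ is a preimage of $y$ with squared norm at most $2s\|y\|_2^2$. This proves \eqref{preimage}.

\emph{Step 3: the form of a convergent method.} We may assume that $\rho<1$. Let $S'$ be a value that $S$ takes with positive probability. In mean square, $x^{k+1}-x^k\to0$ and $r^k\to(AA^\dagger-I)b$. Thus $S'(I-AA^\dagger)b=0$ for every $b$, and the rows of $S'$ lie in $\Range(A)$.

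Next condition on $S_0=S'$, so that $x^1=S'b$. The sequence $x^{k+1}-x^1$ is a run of \eqref{general} with right-hand side $b-Ax^1$. Comparing limits gives $A^\dagger b-x^1=A^\dagger(b-Ax^1)$. So $S'b\in\Range(A^\top)$ for every $b$.

It follows that $S=A^\top ZA^\top$ with $Z=(A^\top)^\dagger S(A^\top)^\dagger$. The vectors in a compact singular value decomposition of $S$ have at most $s$ nonzero entries and lie in $\Range(A)=\Range(A^\top)$. By \eqref{preimage}, $\|Z\|_*\le2s\|S\|_*$.

\emph{Step 4: the rate.} Let $A=U\Sigma V^\top$ be the compact singular value decomposition. We have $\E e^{k+1}=(I-\E[S]A)\E e^k$, and $e^0$ can be any vector in $\Range(A^\top)$. Hence every eigenvalue $\lambda$ of
$$
V^\top\E[S]AV=\Sigma\,(U^\top\E[Z]V)\,\Sigma^2
$$
satisfies $|1-\lambda|^2\le\rho$, and so $|\lambda|\ge(1-\rho)/2$. Take the determinant, and apply the arithmetic--geometric mean inequality to the singular values of the middle factor. With Step 1 this gives
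$$
\frac{1-\rho}2\le\frac{2s\,\E\|S\|_*}{2n/3}\,\|A\|_2^3\,\kappa^{-3(1-3/q)},
$$
which proves the first assertion.

Suppose now that $\E\|(I-SA)v\|_2^2\le\|v\|_2^2$ on $\Range(A^\top)$. Summing over an orthonormal basis of this space and using $\rank(SA)\le s$, we get
$$
\E\|SA\|_F^2\le2\,\E\operatorname{tr}(SA)\le2\sqrt s\,\left(\E\|SA\|_F^2\right)^{1/2}.
$$
So $\E\|SA\|_F\le2\sqrt s$. By \eqref{preimage}, each row $c^\top$ of $S$ satisfies
$$
\|c\|_2^2=\langle A^\dagger c,A^\top c\rangle\le\sqrt{2s}\,\|c\|_2\|A^\top c\|_2.
$$
Thus $\|S\|_*\le\sqrt s\,\|S\|_F\le\sqrt2\,s\|SA\|_F$, and $\E\|S\|_*\le3s^{3/2}$. The other case is the same, with $AS$ and the columns of $S$.
\end{proof}

\begin{remark}
The last two hypotheses say that a step does not increase the error, or the residual, in mean square. Algorithm \ref{alg} satisfies the first and RKAS the second. On the matrices of Theorem \ref{thm-general}, RK finds the minimum norm solution of every consistent system with exponent two, and RCD minimizes the residual of every system with exponent two. The third power comes from asking one sequence to do both.
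\end{remark}

\section{Concluding remarks}

Among stationary linear rules with sparse access to $b$, one of the two extra powers of $\kappa$ in the rate of RKAS comes from the line search and can be removed. The other is forced unless the rule keeps an auxiliary vector of length $\Omega(n/s)$. For bounded $s$, the auxiliary storage of REK is therefore optimal on our examples up to a constant factor.

Some questions remain. We do not know whether the factor $\rank(A)$ in Theorem \ref{thm-upper} can be removed for all sparse matrices, as it can for \eqref{hard}. We also do not know whether Theorem \ref{thm-general} holds without the factor $\E\|S\|_*$. Finally, the lower bounds use linearity and i.i.d.\ coefficients in an essential way. They say nothing about greedy row selection, time-dependent coefficients, or stepsizes that are nonlinear in the sampled residuals.

\end{document}
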